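# A SHORT CONVERGENCE PROOF FOR A NEWTON-LIKE METHOD UNDER ω-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Sahu, Singh and Zhao [J. Nonlinear Convex Anal. 16 (2015), 1425–1437] for equations with a nondifferentiable term in Banach spaces, under their ω-type conditions. One induction yields convergence and all their error estimates. Uniqueness follows directly from the mean value inequality, and holds in a ball of radius $r^*+r^{**}$ in place of $r^{**}$. We make explicit one tacit assumption of the original statement and correct one misprint. Examples show that the statement fails if either emendation is omitted.

*Mathematics Subject Classification.* 49M15, 65J15.

*Key words and phrases.* Banach space, Newton-like method, nondifferentiable term, semilocal convergence, mean value inequality.

## 1. Introduction

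Throughout, $X$ and $Y$ are Banach spaces and $D\subseteq X$ is open and convex. We write $B_r[x]$ for the closed ball with centre $x$ and radius $r$, $B(X,Y)$ for the bounded linear operators from $X$ to $Y$, and $\Phi$ for the set of nondecreasing functions from $[0,\infty)$ to $[0,\infty)$. We study the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:D\to Y$ has a Fréchet derivative $F'_x$ at each $x\in D$, while $G:D\to Y$ may be nondifferentiable.

For $G=0$, Bartle [3] replaced the operator $F'_{x_n}$ in Newton's method by $F'_{z_n}$, where $\{z_n\}$ is an auxiliary sequence in $D$. Vijesh and Subrahmanyam [11] used a convex combination of the two, and Sahu and Singh [9] carried that method over to (1.1). Methods for (1.1) that use an approximation $A(x)\in B(X,Y)$ of $F'_x$ were studied by Chen and Yamamoto [4], Argyros and Hilout [2], and Argyros and George [1]. Sahu, Singh and Zhao [10] combined the two devices in the iteration

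$$x_{n+1}=x_n-L_n^{-1}\big(F(x_n)+G(x_n)\big),\qquad L_n=\lambda A(x_n)+(1-\lambda)A(z_n), \tag{1.2}$$

where $\lambda\in[0,1]$ is fixed.

Their main result [10, Theorem 3.1] gives convergence, error estimates and uniqueness under ω-type conditions. Its proof, the only one we know of, has three inductions. The first controls a scalar sequence, the second compares that sequence with $\{x_n\}$, and the third shows that $\{x_n\}$ converges to any competing solution. The linearization error is expanded three times.

The purpose of this paper is to give a simpler proof, based on two observations.

- The first two inductions reduce to the single chain of inequalities (3.5). No scalar convergence lemma is needed, and no series has to be evaluated.
- The hypotheses already make $I-A(x_0)^{-1}(F+G)$ a contraction on the ball containing the iterates. Uniqueness can therefore be proved without the iteration. This removes the third induction and enlarges the uniqueness ball.

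The tools are classical. Majorizing sequences go back to Kantorovich; see Rheinboldt [8]. Normalizing the initial operator to the identity and bounding the residual by a scalar are also features of Ferreira and Svaiter's simplified proof of Kantorovich's theorem [7]. The second inequality in (3.5) is the usual ball condition of the contraction principle. Estimating $F'$ on the segment between two solutions is a standard route to uniqueness. For Newton's method under conditions such as $(\mathcal C2)$ and (3.1) below, see Ezquerro and Hernández [6].

The statement printed in [10] needs two emendations, both of which agree with the proof given there. First, the inequality $\eta\le r^*$ is used in [10] but does not follow from the printed hypotheses, so we state it. Second, the term $\omega(\delta)$ in [10, (3.6)] should be $\omega_2(\delta)$, as in the last computation of that proof. Example 3.3 shows that neither change can be omitted. We also read the undefined set $D_0$ of [10] as $D$.

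## 2. Preliminaries

We use two textbook facts.

*Neumann series.* If $L\in B(X,X)$ and $\|I-L\|\le 1-a$ with $a>0$, then $L$ is invertible and $\|L^{-1}\|\le 1/a$.

*Mean value inequality* [5, Section 8.5]. If $f:[0,1]\to Y$ is differentiable and $\|f'(\tau)\|\le\varphi(\tau)$ for a continuous function $\varphi$, then $\|f(1)-f(0)\|\le\int_0^1\varphi$.

**Lemma 2.1.** *Let $F:D\to Y$ be Fréchet differentiable, and let $G:D\to Y$ satisfy $\|G(x)-G(y)\|\le\omega_3(\|x-y\|)\|x-y\|$ on $D$, where $\omega_3\in\Phi$. Put $P=F+G$ and $\gamma=\inf_{s>0}\omega_3(s)$. Then $P$ is continuous. Moreover, let $x,y\in D$ and $L\in B(X,Y)$, and suppose that $\|F'_{x+\tau(y-x)}-L\|\le\varphi(\tau)$ on $[0,1]$, with $\varphi$ continuous. Then*

$$\|P(y)-P(x)-L(y-x)\|\le\Big(\gamma+\int_0^1\varphi\Big)\|y-x\|.$$

*Proof.* Cutting the segment from $x$ to $y$ into pieces of length at most $s$ gives $\|G(y)-G(x)\|\le\omega_3(s)\|y-x\|$ for every $s>0$. Thus $G$ is $\gamma$-Lipschitz, and $P$ is continuous. Now apply the mean value inequality to $f(\tau)=F(x+\tau(y-x))-\tau L(y-x)$. □

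We next record the scalar quantities of [10]. Fix $\lambda\in[0,1]$, functions $\omega,\omega_0,\omega_1,\omega_2,\omega_3\in\Phi$, nonnegative numbers $H,H_1,l_0,l_1,l_2,\eta,\delta$, and a sequence $\{\delta_n\}$ in $[0,\delta]$. Put $\mu=1-\lambda$ and

$$\begin{aligned}
a(t,u)&=1-l_0-\lambda\omega_0(t)-\mu\omega_0(u),\\
b(t,u)&=l_2+\lambda\omega_2(t)+\mu\big(\omega_2(u)+\omega(t+u)\big),\\
b_0&=l_2+\lambda\omega_2(0)+\mu\big(\omega_2(\delta)+\omega_1(\delta)+l_1\big).
\end{aligned}$$

In each variable, $a$ is nonincreasing and $b$ is nondecreasing. With these abbreviations,

$$\psi_0=\frac{H_1\omega_1(\eta)+l_1+b_0+\omega_3(\eta)}{a(\eta,\delta)},\qquad
\psi(r)=\frac{H\omega(\eta)+b(r,\delta)+\omega_3(r)}{a(r,\delta)}.$$

The sequence [10, (2.3)] is given by $t_0=0$ and $t_{n+1}=t_n+s_n$, where

$$s_0=\eta,\qquad s_1=\psi_0\eta,\qquad
s_n=\frac{H\omega(s_{n-1})+b(t_{n-1},\delta_{n-1})+\omega_3(s_{n-1})}{a(t_n,\delta_n)}\,s_{n-1}\quad(n\ge2). \tag{2.1}$$

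## 3. Convergence analysis

**Theorem 3.1** (cf. [10, Theorem 3.1]). *Let $F,G:D\to Y$ with $F$ Fréchet differentiable, and let $A:D\to B(X,Y)$. With the data of Section 2, let $x_0\in D$ and $z_n\in D$ satisfy $\|z_n-x_0\|\le\delta_n$ for $n\ge0$. Suppose that $A(x_0)$ and $L_0$ have bounded inverses and that, for all $x,y\in D$,*

- $(\mathcal C1)$ $\|L_0^{-1}(F(x_0)+G(x_0))\|\le\eta$;
- $(\mathcal C2)$ $\|A(x_0)^{-1}(F'_x-F'_y)\|\le\omega(\|x-y\|)$;
- $(\mathcal C3)$ $\|A(x_0)^{-1}(A(x)-A(x_0))\|\le\omega_0(\|x-x_0\|)+l_0$;
- $(\mathcal C4)$ $\|A(x_0)^{-1}(F'_x-F'_{x_0})\|\le\omega_1(\|x-x_0\|)+l_1$;
- $(\mathcal C5)$ $\|A(x_0)^{-1}(F'_x-A(x))\|\le\omega_2(\|x-x_0\|)+l_2$;
- $(\mathcal C6)$ $\|A(x_0)^{-1}(G(x)-G(y))\|\le\omega_3(\|x-y\|)\|x-y\|$.

*Let $H=\int_0^1h$ and $H_1=\int_0^1h_1$, where $h,h_1$ are nonnegative continuous functions such that*

$$\omega(\tau s)\le h(\tau)\omega(s),\qquad \omega_1(\tau s)\le h_1(\tau)\omega_1(s)\qquad(0\le\tau\le1,\ s\ge0). \tag{3.1}$$

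*Finally, let $r^*\ge\eta$ be a positive number with $B_{r^*}[x_0]\subseteq D$ and*

$$a(r^*,\delta)>0,\qquad \psi_0<1,\qquad \psi(r^*)<1,\qquad
\Big(1+\frac{\psi_0}{1-\psi(r^*)}\Big)\eta=r^*. \tag{3.2}$$

*Then the following hold.*

(a) *The sequence $\{t_n\}$ is well defined and nondecreasing, with limit $t^*\le r^*$. The iterates (1.2) are well defined, lie in $B_{r^*}[x_0]$, and converge to a solution $x^*\in B_{r^*}[x_0]$ of (1.1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x_0\|\le t_n,\qquad \|x_n-x^*\|\le t^*-t_n.$$

(b) *If $r^{**}>0$ satisfies*

$$\theta:=\frac{H\omega(r^{**})+b(r^*,\delta)+\omega_3(r^{**})}{a(r^*,\delta)}<1, \tag{3.3}$$

*then $x^*$ is the only solution of (1.1) in $B_{r^*+r^{**}}[x_0]\cap D$. In particular, $B_{r^{**}}[x_0]\cap D$ contains no other solution.*

*Proof.* Composing $F$, $G$ and $A(x)$ with $A(x_0)^{-1}$ changes neither the hypotheses, the iterates, nor the solutions. After a translation we may therefore assume that $Y=X$, $x_0=0$ and $A(0)=I$. Write $P=F+G$, $r=r^*$ and $q=\psi(r)$. Since $a(\eta,\delta)\ge a(r,\delta)>0$, both $\psi_0$ and $q$ lie in $[0,1)$.

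Let $x,z\in D$ with $\|x\|\le t$ and $\|z\|\le u$, and let $L=\lambda A(x)+\mu A(z)$. Then

$$F'_x-L=\lambda\big(F'_x-A(x)\big)+\mu\big(F'_z-A(z)\big)+\mu\big(F'_x-F'_z\big),$$

and we have

$$\|I-L\|\le1-a(t,u),\qquad \|F'_x-L\|\le b(t,u),\qquad \|F'_0-L_0\|\le b_0. \tag{3.4}$$

The first bound follows from $(\mathcal C3)$. The second follows from the identity, $(\mathcal C5)$ and $(\mathcal C2)$. The third is the case $x=0$, $z=z_0$, with $(\mathcal C4)$ in place of $(\mathcal C2)$.

(a) **Step 1.** We show by induction on $n\ge1$ that $x_{n+1}$ and $s_n$ are defined and that

$$\|x_{n+1}-x_n\|\le s_n\le(1-q)(r-t_n). \tag{3.5}$$

Assume this for all positive indices less than $n$. Together with $(\mathcal C1)$, which says $\|x_1\|\le s_0$, it gives $\eta=t_1\le\dots\le t_n\le r$ and $\|x_k\|\le t_k$ for $k\le n$. Hence $x_n\in D$ and $a_n:=a(t_n,\delta_n)\ge a(r,\delta)>0$. By (3.4), $L_n$ is invertible with $\|L_n^{-1}\|\le1/a_n$. So $s_n$ and $x_{n+1}$ are defined.

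Adding and subtracting $F'_{x_{n-1}}$, and using $(\mathcal C4)$ or $(\mathcal C2)$ with (3.1) and (3.4), we get

$$\|F'_{x_{n-1}+\tau(x_n-x_{n-1})}-L_{n-1}\|\le
\begin{cases}
h_1(\tau)\omega_1(\eta)+l_1+b_0, & n=1,\\
h(\tau)\omega(s_{n-1})+b(t_{n-1},\delta_{n-1}), & n\ge2.
\end{cases}$$

Since $\gamma s\le\omega_3(s)s$ for all $s\ge0$, it follows from (1.2), Lemma 2.1 and (2.1) that

$$\|P(x_n)\|=\|P(x_n)-P(x_{n-1})-L_{n-1}(x_n-x_{n-1})\|\le a_ns_n, \tag{3.6}$$

where for $n=1$ we also use $a(\eta,\delta)\le a_1$. Thus $\|x_{n+1}-x_n\|=\|L_n^{-1}P(x_n)\|\le s_n$.

For $n=1$, the second inequality in (3.5) is the equation in (3.2). For $n\ge2$, the induction hypothesis gives $s_{n-1}\le(1-q)(r-\eta)=\psi_0\eta\le\eta\le r$. By monotonicity, the quotient in (2.1) is then at most $q$, so

$$s_n\le s_{n-1}-(1-q)s_{n-1}\le(1-q)(r-t_{n-1}-s_{n-1})=(1-q)(r-t_n).$$

**Step 2.** By Step 1, $\{t_n\}$ is nondecreasing with a limit $t^*\le r$, and $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n\ge0$. Hence $\{x_n\}$ converges to some $x^*\in B_r[0]$, and the three estimates follow. By (3.6), $\|P(x_n)\|\le s_n\to0$. As $P$ is continuous, $P(x^*)=0$.

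(b) Adding the first two bounds in (3.4), with $z=0$, gives

$$\|F'_x-I\|\le\kappa:=1-a(r,\delta)+b(r,\delta)\qquad\text{for all }x\in B_r[0]. \tag{3.7}$$

Let $y\in D$ be a solution with $\|y\|\le r+r^{**}$, and choose $w\in B_r[0]$ with $\|y-w\|\le r^{**}$. For $0\le\tau\le1$, the point $x^*+\tau(y-x^*)$ lies within $\tau r^{**}$ of the point $x^*+\tau(w-x^*)$ of $B_r[0]$. By $(\mathcal C2)$, (3.1) and (3.7), Lemma 2.1 applies with $L=I$ and $\varphi(\tau)=h(\tau)\omega(r^{**})+\kappa$. It gives

$$\|y-x^*\|\le\big(\omega_3(r^{**})+H\omega(r^{**})+\kappa\big)\|y-x^*\|.$$

The factor on the right equals $1-(1-\theta)a(r,\delta)<1$, so $y=x^*$. □

The proof does not need $r^*$ to be the least positive root of the equation in (3.2), as is assumed in [10]. It also has the following consequences. The quotient printed in [10, (3.6)] is

$$\tilde\theta=\theta+\frac{\mu\big(\omega(\delta)-\omega_2(\delta)\big)}{a(r^*,\delta)}.$$

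**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1.*

(a) *The solution $x^*$ is unique in $B_{r^*+\eta}[x_0]\cap D$.*

(b) *If $\lambda=1$ or $\omega_2(0)\le\omega(\delta)$, then Theorem 3.1(b) also holds with $\tilde\theta$ in place of $\theta$.*

*Proof.* (a) By (3.2), $\eta>0$. The choice $r^{**}=\eta$ gives $\theta\le\psi(r^*)<1$.

(b) Since (3.7) uses only $z=0$, we may replace $\delta$ by $0$ in (3.7), and hence in (3.3). Under either assumption, the resulting quotient is at most $\tilde\theta$. □

We end by justifying the two emendations. All the functions from $\Phi$ used below are strictly positive.

**Example 3.3.** Let $X=Y=D=\mathbb R$, $G=0$, $A\equiv1$, $x_0=z_n=0$, $h=h_1\equiv1$ and $\delta_n=\delta=l_0=l_2=0$. In both cases below, $(\mathcal C1)$–$(\mathcal C6)$ and (3.1) are immediate.

(i) *The assumption $r^*\ge\eta$ cannot be dropped.* Take $F(x)=x-1$, $\lambda=\eta=1$, $l_1=\frac18$ and

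$$\omega=\omega_1=\omega_2=\omega_3\equiv\tfrac1{12},\qquad \omega_0(s)=\max\{\tfrac12,2s\}.$$

Then $\psi_0=-\frac38$, and $a(r,0)=\psi(r)=\frac12$ for $0\le r\le\frac14$. So $r^*=\frac14$ satisfies (3.2) and is the least positive root of the equation there. But $F$ has no zero in $B_{1/4}[0]$.

(ii) *In general, $\theta$ cannot be replaced by $\tilde\theta$.* Take $F(x)=\frac x4-\frac{x^2}2$, $\lambda=l_1=0$, $\eta=\frac1{380}$ and

$$\omega(s)=\omega_1(s)=\max\{s,\tfrac1{20}\},\qquad \omega_2(s)=\tfrac34+s,\qquad \omega_0=\omega_3\equiv\tfrac1{20}.$$

Then $a\equiv\frac{19}{20}$, and $\psi_0=\psi(r)=\frac{18}{19}$ for $0\le r\le\frac1{20}$. So $r^*=19\eta=\frac1{20}$ satisfies (3.2) and is again the least positive root. For $r^{**}=\frac12$ we find $\tilde\theta=\frac{13}{19}<1$. Yet $F$ has the two zeros $0$ and $\frac12$ in $B_{1/2}[0]$.
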